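# Size Lower Bounds for Convex Direct Localization in Massive MIMO

Claude

*Autonomous unpublished manuscript*

**Abstract**—The direct localization method DiSouL separates line-of-sight paths from multipath with one convex program that has variables for every candidate location. We show that, in dense multipath, no data-independent conic reformulation avoids this cost. Take three non-collinear base stations with arbitrary arrays, and any convex penalty that is uniformly bounded on normalized channels. Suppose that it favors a true source, by a fixed margin, over every multipath channel whose bearings do not meet. On a suitable $n\times n$ grid, seen along at most $2n$ bearings per station, every second-order cone program for the penalty has size $\Omega(n^2)$. Every semidefinite program has at least $n^{2-o(1)}$ matrix entries. In three dimensions the exponent is 3.

For DiSouL itself we find a sharp threshold, assuming $L\ge3$ non-collinear stations in the plane, uniform linear arrays of $S$ antennas facing a convex search area, and a weight $\sqrt{L-1}<w<\sqrt L$. Approximating its penalty within a fixed factor strictly between $1$ and $\sqrt L/w$ takes a second-order cone program of size $\Theta(S^2)$. Any larger factor is achieved with size $O(S)$ by treating the stations separately. The bounds are asymptotic and concern program size, not running time.

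## I. Introduction

Massive arrays can resolve many arrivals, but one array cannot tell from the angles alone which arrival is the line-of-sight (LOS) path. Direct localization [2] uses the signals of all base stations together. Garcia, Wymeersch, Larsson, Haimovich and Coulon [1] adapted this approach to multipath. Their method, DiSouL, is a second-order cone program (SOCP) that charges less for arrivals pointing to a common location than for unrelated arrivals.

Its drawback is cost. The time reported in [1] is 5.7 s per estimate, against at most 7 ms for two-step methods. If each array resolves about $n$ angles, a planar area has about $n^2$ resolution cells, and the program has a cone for each. Yet the data carry only $O(n)$ degrees of freedom. A smaller program might therefore exist. Auxiliary variables can shorten a convex description exponentially [6], and semidefinite programs (SDPs) remove the grid from line spectral estimation [7].

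The known limits of localization concern accuracy, for instance under multipath [3], different levels of coherence [4], or compression [5]. For the size of a localization program, we know of no earlier bound beyond counting the dimension of the data.

Program size is studied in the theory of extended formulations [8], [9]. Superpolynomial bounds are known for combinatorial problems [10], [11], including recent exponential bounds that cover SOCPs and SDPs [12]. Our question lies in the narrower range between linear and quadratic size. There, Aprile et al. [13] proved $\Omega(n\log n)$ for the stable set polytopes of certain bipartite graphs. Kwan, Sauermann and Zhao [14] designed low-dimensional polytopes with $Q$ vertices whose linear formulations have size $Q^{1-o(1)}$. A nearly quadratic bound is also known for monotone circuits computing Boolean convolution [15].

In this paper, we determine the order of the smallest SOCP, and the exponent of the smallest SDP, for direct localization with a fixed margin. Theorem 1 applies to every convex penalty satisfying three assumptions modeled on DiSouL. Theorem 2 gives the threshold for DiSouL with uniform linear arrays. It shows that an SOCP of subquadratic size has, asymptotically, no better approximation factor than one that ignores the geometry. Finally, we construct a much smaller program for channels with few paths, which shows that dense multipath is responsible for the bound.

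*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ is the Frobenius norm. PSD means real symmetric positive semidefinite. We write $\mathbb T=\mathbb R/\mathbb Z$ and $\chi(u)=e^{2\pi\mathrm iu}$. Constants $C_r$ depend only on $r$ and may differ between statements. The Fejér kernel $K_N(u)=\sin^2(\pi Nu)/(N\sin^2\pi u)$ is nonnegative, has integral one, and has degree $N-1$. Since $K_N(u)\le1/(4Nu^2)$ for $|u|\le1/2$,
$$\int_{a<|u|\le1/2}K_N(u)\,du\le\frac1{2Na}.\tag{1}$$

## II. System Model

There are $L$ base stations and a search area $\mathcal R$ with nonempty interior. Station $l$ sees a location $\boldsymbol\pi$ along the bearing $\theta_l(\boldsymbol\pi)$ and has array response $\mathbf a_l(\theta)$. We stack the snapshots of all stations in one vector. Let $\mathbf e_l(\theta)$ have $\mathbf a_l(\theta)$ in block $l$ and zeros elsewhere. A channel with arrival sets $\Theta=(\Theta_1,\dots,\Theta_L)$ gives the noise-free snapshot
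$$\mathbf z=\sum_l\sum_{\theta\in\Theta_l}\alpha_{l\theta}\,\mathbf e_l(\theta).\tag{2}$$
As in [1], a point $\boldsymbol\pi$ is *consistent* with $\Theta$ if $\theta_l(\boldsymbol\pi)\in\Theta_l$ for all $l$. We call $\Theta$ *inconsistent* if there is no such point.

Given locations $\mathcal L=\{\boldsymbol\pi_1,\dots,\boldsymbol\pi_Q\}$ and grids of angles $\mathcal A_l$, the DiSouL penalty is
$$\begin{aligned}\Phi_{\mathcal L,\mathcal A}(\mathbf z)=\min\ &w\sum_q\Big(\sum_l|x_{ql}|^2\Big)^{1/2}+\sum_l\sum_{\vartheta\in\mathcal A_l}|y_{\vartheta l}|\\ \text{s.t. }\ &\mathbf z=\sum_{q,l}x_{ql}\,\mathbf e_l(\theta_l(\boldsymbol\pi_q))+\sum_{l,\vartheta}y_{\vartheta l}\,\mathbf e_l(\vartheta).\end{aligned}\tag{3}$$
DiSouL minimizes it over a ball around the observed snapshot. The recovery theorem of [1] prescribes $\sqrt{L-1}<w<\sqrt L$.

**Definition 1 (formulation).** A formulation of a convex penalty $\Phi$, with values in $(-\infty,+\infty]$, is a representation
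$$\Phi(\mathbf z)=\inf\{f(\mathbf v):(\mathbf z,\mathbf v)\in\mathcal E,\ \mathbf v_i\in\mathcal K_i\text{ for }i\ge1\}.$$
Here $\mathbf v=(\mathbf v_0,\mathbf v_1,\dots)$ is finite-dimensional, $f$ is affine, and $\mathcal E$ is a real affine subspace. The $\mathcal K_i$ are second-order cones in an SOCP and PSD cones, called blocks, in an SDP. The *size* is the sum of their dimensions.

A linear inequality thus counts one, and a block of order $d$ counts $d(d+1)/2$. Equalities and free variables are not counted. Program (3) has size $(2L+1)Q+3\sum_l|\mathcal A_l|$.

An SOCP of size $s$ can be written with at most $s$ blocks of order at most two. Indeed, $\|\mathbf u\|\le u_0$ holds exactly when there are $y_j$ with $\sum_jy_j=u_0$ and $\left(\begin{smallmatrix}u_0&u_j\\u_j&y_j\end{smallmatrix}\right)\succeq0$ for all $j$. It therefore suffices to prove lower bounds for SDPs in terms of their block orders.

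## III. Proposed Bound

### A. Principle

A formulation splits a certain nonnegative matrix, indexed by locations and channels, into one term per block [8], [9]. We construct a random inconsistent channel and a signed weighting of the locations. Each station, on its own, sees this weighting as if it were concentrated on the arrivals. The whole matrix then has weight $-\Omega(Q)$, whereas a block of order $d$ can account for little more than $d^2$ of it.

Testing a factorization against a signed density is the method of [16], [11], and our weighting is in the spirit of pseudo-calibration [17]. The normalization of the blocks follows [18], [19]. The new steps are the channel of Lemma 3 and the estimate of Lemma 4. Throughout this section, $L=3$.

### B. Grids and Assumptions

**Definition 2 (additive grid).** Let $\mathcal L$ have $Q$ locations, and put $\mathcal A_l=\theta_l(\mathcal L)$ and $M=\max_l|\mathcal A_l|$. The grid is *additive* if:

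1. two distinct locations of $\mathcal L$ share a bearing at no more than one station;
2. there are injective labels $b_l:\mathcal A_l\to\mathbb Z$ such that $\sum_lb_l(\theta_l(\boldsymbol\pi))=0$ for every point $\boldsymbol\pi$ consistent with $(\mathcal A_1,\mathcal A_2,\mathcal A_3)$.

On such a grid, arrival sets are always taken with $\Theta_l\subset\mathcal A_l$.

**Lemma 1.** Let the three stations be non-collinear. For every $n$, the area $\mathcal R$ contains an additive grid with $Q=n^2$ and $M\le2n$ in the plane, or with $Q=n^3$ and $M=n^2$ in three dimensions. In the plane there is also a $c_0>0$, independent of $n$, with the following property. If $\Theta$ is inconsistent, then for every $\boldsymbol\pi$ some $\theta_l(\boldsymbol\pi)$ is at distance at least $c_0/n$ from $\Theta_l$.

*Proof.* See Appendix A.

Fix an additive grid, a margin $0<\gamma\le1$ and a bound $\kappa\ge1$. We consider convex penalties satisfying three assumptions.

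- **A1)** $0\le\Phi(\mathbf z)\le\kappa$ whenever the gains in (2) are real and their magnitudes sum to at most 2.
- **A2)** $\Phi\big(\tfrac13\sum_l\mathbf e_l(\theta_l(\boldsymbol\pi))\big)\le1-\gamma$ for every $\boldsymbol\pi\in\mathcal L$.
- **A3)** $\Phi(\mathbf z)\ge1$ whenever $\Theta$ is inconsistent and the gains in (2) are nonnegative and sum to 1.

Assumption A1) limits the scale. The other two say that a source receives a discount and unrelated arrivals do not, which is the mechanism behind the two lemmas of [1]. Nothing is assumed about the arrays.

### C. Lower Bound

The first step is the factorization theorem of [8], [9], in the form that we need.

**Lemma 2.** Let $\Phi$ have a formulation with blocks of orders $d_i$. Suppose that $\Phi(\mathbf z_q)<t$ for all $q$, and that the affine functions $\ell_\Theta$ satisfy $\ell_\Theta\le\Phi$. Then
$$t-\ell_\Theta(\mathbf z_q)=\sum_i\operatorname{tr}(\mathbf U^i_q\mathbf V^i_\Theta)$$
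for PSD matrices of the orders $d_i$, together with two further terms of order one.

*Proof.* See Appendix B.

**Lemma 3.** Let $r\ge4$ be an integer and let $0<\delta\le1/2$. There is a number $1\le B\le\delta^{-C_r}$ such that every additive grid carries a random inconsistent $\Theta$ and random functions $\psi_l:\mathcal A_l\to[-1,\infty)$ with the following properties, for each $l$.

1. The variables $\psi_l(\theta)$, $\theta\in\mathcal A_l$, have mean zero and variance at most $B$, and are uncorrelated.
2. $\mathbb E[(1+\psi_l(\theta))\mathbb 1(\theta\notin\Theta_l)]\le\delta$ for every $\theta$.
3. If fixed PSD matrices $\mathbf R_\theta$ of order $d$ satisfy $\sum_\theta\mathbf R_\theta\preceq\mathbf I$ and $\mathbf R_\theta\preceq\tau\mathbf I$, then
$$\operatorname{Prob}\Big(\Big\|\sum_\theta\psi_l(\theta)\mathbf R_\theta\Big\|>2\delta\Big)\le Bd\tau^r.$$

*Proof.* See Appendix C.

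Define the signed weighting and the pairing
$$W(q)=1+\sum_{l=1}^3\psi_l(\theta_l(\boldsymbol\pi_q)),\qquad\langle W,T\rangle=\mathbb E\sum_{q=1}^QW(q)\,T(q,\Theta).$$

**Lemma 4.** Let $T(q,\Theta)=\operatorname{tr}(\mathbf U_q\mathbf V_\Theta)\le1$ for all $q$ and all inconsistent $\Theta$, where the matrices are PSD of order $d$. Then
$$\langle W+8\delta,T\rangle\ge-48B\delta^{-1}d^{2+2/r}.$$

*Proof.* See Appendix D.

**Lemma 5.** Suppose that, for each inconsistent $\Theta$, there are functions $h^\Theta_l:\mathcal A_l\to[-\kappa,\kappa]$ with $h_l^\Theta\ge1$ on $\Theta_l$. Suppose also that
$$F(q,\Theta):=1-\gamma-\frac13\sum_{l=1}^3h_l^\Theta(\theta_l(\boldsymbol\pi_q))=\sum_i\operatorname{tr}(\mathbf U_q^i\mathbf V_\Theta^i)\tag{4}$$
for PSD matrices of orders $d_i$. For an integer $r\ge4$, put $c=(\gamma/(2\kappa))^{C_r}$. If $M\le cQ$, then $\sum_id_i^{2+2/r}\ge cQ$.

*Proof.* See Appendix E.

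These lemmas give the main bound.

**Theorem 1.** For every integer $r\ge4$ there is a $C_r$ such that the following holds with $c=(\gamma/(2\kappa))^{C_r}$. Let $\Phi$ satisfy A1)–A3) on an additive grid with $M\le cQ$. Then the block orders of every SDP formulation of $\Phi$ satisfy
$$\sum_id_i^{2+2/r}\ge cQ.$$
In particular, every SOCP formulation has size at least $cQ/6$, and every SDP formulation has size at least $\frac12(cQ)^{r/(r+1)}$.

*Proof.* Let $\mathcal B$ be the convex hull of the vectors $\pm\mathbf e_l(\theta)$, $\theta\in\mathcal A_l$. Restrict $\Phi$ to the real span of $\mathcal B$, which only adds equalities. By A1), $\Phi$ is finite on the neighborhood $2\mathcal B$ of $\mathcal B$.

Let $\Theta$ be inconsistent. If it has no arrivals, set $\ell_\Theta$ equal to a supporting affine function of $\Phi$ at $\mathbf z^*=\mathbf 0$. Otherwise let $\mathbf z^*$ minimize $\Phi$ on $\Delta=\operatorname{conv}\{\mathbf e_l(\theta):\theta\in\Theta_l,\ l\le3\}$. The optimality condition gives a subgradient $g$ at $\mathbf z^*$ with $g(\mathbf z-\mathbf z^*)\ge0$ on $\Delta$. Set
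$$\ell_\Theta(\mathbf z)=\Phi(\mathbf z^*)+g(\mathbf z-\mathbf z^*).$$
Then $\ell_\Theta\le\Phi$, and $\ell_\Theta\ge1$ on $\Delta$ by A3).

In both cases $\mathbf z^*\pm\mathbf u\in2\mathcal B$ for $\mathbf u\in\mathcal B$. By A1), the subgradient is at most $\kappa$ in magnitude on $\mathcal B$, so $|\ell_\Theta|\le3\kappa$ there.

Apply Lemma 2 to the snapshots in A2), with $t=1-\gamma/2$. This gives (4) for $h_l^\Theta(\theta)=\ell_\Theta(\mathbf e_l(\theta))$, with parameters $\gamma/2$ and $3\kappa$. Let $c'$ be the corresponding constant of Lemma 5, and choose $C_r$ so that $c\le c'/4$. Since $cQ\ge M\ge1$,
$$\sum_id_i^{2+2/r}\ge c'Q-2\ge cQ.$$
The last two claims follow from $2^{2+2/r}<6$ and $\sum_id_i^{2+2/r}\le(\sum_id_i^2)^{1+1/r}$. ∎

For fixed $\gamma$ and $\kappa$, the grids of Lemma 1 satisfy $M\le cQ$ once $n$ is large. SOCPs then need size $\Omega(n^2)$ in the plane and $\Omega(n^3)$ in three dimensions. SDPs need the same exponents up to $o(1)$.

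*Remark 1 (tightness).* Suppose that the vectors $\mathbf a_l(\theta)$, $\theta\in\mathcal A_l$, are linearly independent at each station, and that $\sqrt2\le w<\sqrt3$. Then (3) satisfies A1) and A2) with $\kappa=2$ and $\gamma=1-w/\sqrt3$. For A3), independence forces the coefficients attached to the angles in $\Theta$ to sum to 1. Each location has at most two such coefficients. By the Cauchy–Schwarz inequality, their magnitudes sum to at most that location's cost. Hence the objective is at least 1. The size is at most $7Q+9M$, so DiSouL is optimal among these SOCPs up to a constant factor.

The theorem also covers the polytope whose support function is the max-plus convolution $\max_{i,j}(f_i+g_j+h_{i+j})$.

**Corollary 1.** Let $\mathbf u_i$ be the standard basis vectors, and let $\mathcal P_n=\operatorname{conv}\{(\mathbf u_i,\mathbf u_j,\mathbf u_{i+j}):1\le i,j\le n\}$. Every linear or second-order cone description of $\mathcal P_n$ with auxiliary variables has size $\Omega(n^2)$. Every semidefinite description has size at least $n^{2-o(1)}$.

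*Proof.* Use the planar grid, whose labels are $i$, $j$ and $-i-j$, with basis vectors as array responses. The penalty $\Phi(\mathbf z)=\min_{\mathbf y\in\mathcal P_n}\|3\mathbf z-\mathbf y\|_1$ needs $O(n)$ further inequalities. It satisfies A1) and A2) with $\kappa=9$ and $\gamma=1$. Every vertex, and hence every point of $\mathcal P_n$, has mass at least 1 outside an inconsistent $\Theta$. This gives A3). ∎

## IV. The Threshold for DiSouL

We now allow any fixed number $L\ge3$ of stations in the plane, not all collinear. Let $\mathcal R$ be compact and convex. Each station has a half-wavelength uniform linear array of $S=2N+1$ antennas, whose axis does not meet $\mathcal R$. If the axis has direction $\varphi_l$, then
$$\mathbf a_l(\theta)=\big(\chi(s\nu_l(\theta))\big)_{|s|\le N},\qquad\nu_l(\theta)=\tfrac12\cos(\theta-\varphi_l).$$
Let $\Phi^\star$ be the infimum of (3) over all finite grids with $\mathcal L\subset\mathcal R$. This is the gridless DiSouL penalty. A penalty $\Phi$ is a *$\lambda$-approximation* if $\Phi^\star\le\Phi\le\lambda\Phi^\star$.

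**Theorem 2.** Fix this geometry, a weight $\sqrt{L-1}<w<\sqrt L$ and a factor $\lambda>1$, and let $S\to\infty$.

1. If $\lambda<\sqrt L/w$, the least size of a $\lambda$-approximation is $\Theta(S^2)$ for SOCPs and $S^{2-o(1)}$ for SDPs.
2. If $\lambda>\sqrt L/w$, there is a $\lambda$-approximation given by an SOCP of size $O(S)$ that treats the stations separately.

*Proof.* A real linear functional $\ell(\mathbf z)=\operatorname{Re}\sum_l\mathbf v_l^{\mathrm H}\mathbf z_l$ corresponds to the beam patterns $g_l(\theta)=\mathbf v_l^{\mathrm H}\mathbf a_l(\theta)$. These are arbitrary trigonometric polynomials of degree at most $N$ in $\nu_l$. By (3), $\ell\le\Phi_{\mathcal L,\mathcal A}$ if and only if
$$|g_l|\le1\ \text{ on }\mathcal A_l,\qquad\sum_l|g_l(\theta_l(\boldsymbol\pi))|^2\le w^2\ \text{ on }\mathcal L.\tag{5}$$
Likewise, $\ell\le\Phi^\star$ if and only if (5) holds for all angles and all $\boldsymbol\pi\in\mathcal R$. Each penalty is the supremum of its linear minorants.

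*Upper bounds.* We use the usual gridding argument [20]. Fix a small $\eta>0$, and take grids of $O(N)$ angles with spacing at most $\eta/(2\pi N)$ in $\nu_l$. Bernstein's inequality, $\|dg_l/d\nu\|_\infty\le2\pi N\|g_l\|_\infty$, and (5) give $\|g_l\|_\infty\le1/(1-\eta)$.

With $\mathcal L=\emptyset$, it follows that $(\sum_l|g_l|^2)^{1/2}\le\sqrt L/(1-\eta)$ everywhere. If $\lambda>\sqrt L/w$ and $\eta$ is small, every linear minorant $\ell$ of the gridded penalty satisfies $\ell/\lambda\le\Phi^\star$. This proves part 2.

For part 1, choose $O(N^2)$ locations such that each point of $\mathcal R$ is within $\eta/(2\pi N)$ of one of them in every $\nu_l$. Then $(\sum_l|g_l|^2)^{1/2}\le w+\sqrt L\eta/(1-\eta)$ on $\mathcal R$. For small $\eta$, (3) is therefore a $\lambda$-approximation.

*Lower bound.* Number the stations so that the first three are non-collinear. Fix $0<\gamma<1/2$ with
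$$\lambda w\sqrt L<L-6\gamma,\qquad L-1+\gamma^2\le w^2.$$
Take the grid of Lemma 1 for these three stations, and let $\Theta=(\Theta_1,\Theta_2,\Theta_3)$ be inconsistent.

The area $\mathcal R$ lies strictly on one side of each array axis. For bearings into $\mathcal R$, the distance in $\mathbb T$ between values of $\nu_l$ is therefore at least a constant times the angular distance. Lemma 1 gives a constant $c_1>0$ such that every $\boldsymbol\pi\in\mathcal R$ has an $l\le3$ with
$$\operatorname{dist}\big(\nu_l(\theta_l(\boldsymbol\pi)),\,\nu_l(\Theta_l)\big)\ge2c_1/n.\tag{6}$$

Set $n=\lfloor2c_1\gamma N\rfloor$. For $l\le3$, let $g_l$ be the convolution of $K_N$ with the indicator of the $c_1/n$-neighborhood of $\nu_l(\Theta_l)$. Then $0\le g_l\le1$. By (1), $g_l\ge1-\gamma$ on $\Theta_l$, and $g_l\le\gamma$ wherever (6) holds. For $l>3$, let $g_l\equiv1$. On $\mathcal R$ we have $\sum_lg_l^2\le L-1+\gamma^2\le w^2$, so the corresponding functional satisfies $\ell_\Theta\le\Phi^\star$.

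Let $\Phi$ be a $\lambda$-approximation, and put $\mathbf z_q=\sum_{l=1}^L\mathbf e_l(\theta_l(\boldsymbol\pi_q))$. Then $\ell_\Theta\le\Phi$ and $\Phi(\mathbf z_q)\le\lambda w\sqrt L<L-6\gamma$. Lemma 2 factors the matrix
$$L-6\gamma-\ell_\Theta(\mathbf z_q)=3(1-\gamma)-\sum_{l=1}^3\big(g_l(\theta_l(\boldsymbol\pi_q))+\gamma\big).$$
This is $3F$ in (4), with $h_l^\Theta=g_l+\gamma$ and $\kappa=2$. For each fixed $r$, Lemma 5 gives $\sum_id_i^{2+2/r}=\Omega(n^2)=\Omega(S^2)$. The size bounds follow as in Theorem 1. ∎

For $L=4$ and $w^2=3.5$, the initial choice in [1], the threshold is $\sqrt{8/7}\approx1.069$.

*Remark 2 (noise tolerance).* The lower bound also holds for approximations of the optimal value with the residual constraint included. That value lies between $\Phi^\star-K$ and $\Phi^\star$, for some $K$ independent of $\mathbf z$. If $\Phi$ approximates it within $\lambda$, then $(\Phi(s\mathbf z)+K)/s$ lies between $\Phi^\star$ and $\lambda\Phi^\star+K/s$. The proof applies to this function for large $s$.

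## V. Improving the Size in Sparse Multipath

Assumption A3) allows a number of paths proportional to the number of bearings. If there are few paths, the grid can be folded. The device is hashing modulo primes, familiar from algorithms for 3SUM.

**Proposition 1.** Consider the planar grid of Lemma 1, with $n\ge2$ and linearly independent responses at each station. Require A3) only when $|\Theta_l|\le P$ for all $l$. Then some SOCP of size $O(P^9\log^3n)$ satisfies the assumptions with $\kappa=2$ and $\gamma=1-\sqrt{2/3}$. Conversely, for fixed $\gamma$ and $\kappa$ and for $P\le n$, every such SOCP has size $\Omega(P^2)$.

*Proof.* The gains are linear functions of $\mathbf z$. For a prime $m$, add at each station the gains whose labels agree modulo $m$. Let $\Phi_m$ be (3) applied to these folded gains, with $w=\sqrt2$. Its responses are basis vectors, and its locations are the $m^2$ triples of residues with sum zero. Let $\Phi$ be the maximum of $\Phi_m$ over primes $m\le R$. It has size $O(R^3)$ and satisfies A1) and A2).

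An inconsistent $\Theta$ gives at most $P^3$ sums of three labels, each nonzero and of magnitude below $2n$. By Chebyshev's estimate, the product of the primes up to $R$ is $e^{\Omega(R)}$. For a suitable $R=O(P^3\log n)$, some prime $m\le R$ therefore divides none of these sums. The folded channel is inconsistent, and the argument of Remark 1 gives $\Phi_m\ge1$.

For the converse, apply Theorem 1 to the subgrid $i,j\le P/2$. ∎

## VI. Conclusions

A bounded convex penalty that distinguishes a source from arbitrary inconsistent multipath by a fixed margin needs, on the grids constructed here, an SOCP as large as the grid. Semidefinite constraints do not lower the exponent. For DiSouL with uniform linear arrays, the least SOCP size drops from quadratic to at most linear at the approximation factor $\sqrt L/w$, where the geometry is no longer used.

The results have limits. The constants are very small and give no useful number for 100 antennas. Theorem 2 does not treat the random circular arrays simulated in [1], although Theorem 1 allows any array. SDP size counts matrix entries, so a single block of order $O(S)$ is not excluded.

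Finally, the bounds do not cover programs that are rebuilt from the data, as in the grid refinement of [1], or algorithms that never write out the program. On the planar grid, one fast Fourier convolution of the labels decides whether a consistent location exists in $O(n\log n)$ operations. Large savings in dense multipath must therefore come from methods other than fixed conic reformulation.

## Appendix A: Proof of Lemma 1

The planar construction is Ceva's theorem in logarithmic form. Let $\beta_1,\beta_2,\beta_3$ be barycentric coordinates with respect to the stations. Choose an interior point $\boldsymbol\pi_0$ of $\mathcal R$ where none vanishes. Define
$$u_1=\log|\beta_2/\beta_3|,\qquad u_2=\log|\beta_3/\beta_1|,\qquad u_3=\log|\beta_1/\beta_2|,$$
and subtract their values at $\boldsymbol\pi_0$. Then $u_1+u_2+u_3=0$, and $(u_1,u_2)$ are coordinates near $\boldsymbol\pi_0$. The two affine functions in $u_l$ vanish at station $l$, so $u_l=f_l(\theta_l)$. The function $f_l$ is smooth and injective on a small closed arc $I_l$ centered at $\theta_l(\boldsymbol\pi_0)$.

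Choose $\rho>0$ so that the coordinate square $[0,\rho]^2$ lies in $\mathcal R$ and has its bearings in the middle halves of these arcs. Take the locations $(u_1,u_2)=(\rho i/n,\rho j/n)$, $1\le i,j\le n$, and the labels $b_l=nf_l/\rho$. The labels of a location are $i$, $j$ and $-i-j$, so Definition 2 holds.

Suppose that $\theta_l(\boldsymbol\pi)$ is within $c_0/n$ of some $\vartheta_l\in\Theta_l$ for each $l$. For small $c_0$, it lies in $I_l$, and the Lipschitz continuity of $f_l$ gives $|nu_l(\boldsymbol\pi)/\rho-b_l(\vartheta_l)|<1/3$. The integer $\sum_lb_l(\vartheta_l)$ is then zero. Hence the grid point with $i=b_1(\vartheta_1)$ and $j=b_2(\vartheta_2)$ is consistent with $\Theta$. This proves the separation property.

In three dimensions, use barycentric coordinates $\beta_0,\dots,\beta_3$ of a tetrahedron whose vertices 1, 2, 3 are the stations. The ratios $y_l=\beta_l/\beta_0$ are coordinates on either side of the plane of the stations. On one side, the bearing from station $l$ determines, and is determined by, the two coordinates other than $y_l$. Take an $n\times n\times n$ product grid in these coordinates inside $\mathcal R$, indexed by $(i,j,k)$. Any point with three grid bearings is a grid point. The labels $nj-n^2k$, $n^2k-i$ and $i-nj$ are injective and sum to zero. ∎

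## Appendix B: Proof of Lemma 2

Consider all feasible pairs $(\mathbf z,\mathbf v)$. By averaging, there is one at which every block has its largest possible rank. Its ranges contain those of all other feasible points. Restricting the blocks to these ranges makes the program strictly feasible.

The affine function $f(\mathbf v)-\ell_\Theta(\mathbf z)$ is nonnegative on the feasible set. A strictly feasible SDP that is bounded below has an optimal dual solution with no gap. Hence there are $V^0_\Theta\ge0$ and PSD matrices $\mathbf V^i_\Theta$ such that, on the feasible set,
$$f(\mathbf v)-\ell_\Theta(\mathbf z)=V_\Theta^0+\sum_{i\ge1}\operatorname{tr}(\mathbf v_i\mathbf V^i_\Theta).$$
For each $q$, choose a feasible $(\mathbf z_q,\mathbf v^q)$ with $f(\mathbf v^q)\le t$, and put $\mathbf U_q^i=\mathbf v_i^q$. The two further terms are $V^0_\Theta$ and $t-f(\mathbf v^q)$. ∎

## Appendix C: Proof of Lemma 3

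We build a subset of a torus in which no three elements sum to zero, and map the labels into the torus at random.

*The set.* Put $k=12r+4$, $t=\lceil t_r/\delta\rceil$ and $m=t^{4r+1}$, where $t_r$ is a large constant. Let $\Lambda$ consist of the nonzero vectors of $\mathbb Z^k$ with all entries of magnitude below $t^2$. Put $D=|\Lambda|\le(2t^2)^k$ and $B=(D/\delta)^{2r}$, so that $B\le\delta^{-C_r}$.

Draw $\mathbf c_1,\dots,\mathbf c_m$ independently and uniformly from $\mathbb T^k$. Any sum of three of them, with repetition allowed, is uniform. The probability that some such sum is within $3/t$ of zero in every coordinate is at most $m^3(6/t)^k=6^k/t$. By Hoeffding's inequality for the real and imaginary parts, the probability that
$$\Big|\frac1m\sum_i\chi(\boldsymbol\alpha\cdot\mathbf c_i)\Big|>t^{-2r}\quad\text{for some }\boldsymbol\alpha\in\Lambda$$
is at most $4De^{-t/4}$. For large $t_r$, we can fix points for which neither event occurs.

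Let $G$ be the union of the cubes of half-width $1/t$ around these points, and let
$$\phi(\mathbf y)=\frac1m\sum_{i=1}^m\prod_{j=1}^kK_{t^2}(y_j-c_{ij}).$$
Then $0\notin G+G+G$. The function $\phi$ is a probability density with spectrum in $\Lambda\cup\{0\}$. By (1), its mass outside $G$ is at most $k/(2t)\le\delta$. A point of a subspace $E\subset\mathbb R^k$ is determined by $\dim E$ of its coordinates. Therefore
$$\sum_{\boldsymbol\alpha\in\Lambda\cap E}|\hat\phi(\boldsymbol\alpha)|\le(2t^2)^{r-1}t^{-2r}\le\delta\qquad\text{if }\dim E<r.\tag{7}$$

*The channel.* Let $\boldsymbol\xi,\mathbf s_1,\mathbf s_2$ be independent and uniform on $\mathbb T^k$, and put $\mathbf s_3=-\mathbf s_1-\mathbf s_2$. Define
$$\Theta_l=\{\theta:b_l(\theta)\boldsymbol\xi+\mathbf s_l\in G\},\qquad\psi_l(\theta)=\phi(b_l(\theta)\boldsymbol\xi+\mathbf s_l)-1.$$
A consistent point would give three elements of $G$ with sum zero, so $\Theta$ is inconsistent. For fixed $l$, the points $b_l(\theta)\boldsymbol\xi+\mathbf s_l$ are uniform and pairwise independent, because the labels are distinct. Properties 1 and 2 follow, the variance being at most $D$ by Parseval's identity.

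*The matrix estimate.* Fix $l$ and condition on $\mathbf s_l$. Write $\mathbf Y=\sum_\theta\psi_l(\theta)\mathbf R_\theta=\sum_{\boldsymbol\alpha\in\Lambda}\mathbf Y_{\boldsymbol\alpha}$, where
$$\mathbf Y_{\boldsymbol\alpha}=\hat\phi(\boldsymbol\alpha)\chi(\boldsymbol\alpha\cdot\mathbf s_l)\sum_\theta\chi(b_l(\theta)\,\boldsymbol\alpha\cdot\boldsymbol\xi)\,\mathbf R_\theta.$$
Since $\sum_\theta\mathbf R_\theta\preceq\mathbf I$, the Cauchy–Schwarz inequality gives $\|\mathbf Y_{\boldsymbol\alpha}\|\le|\hat\phi(\boldsymbol\alpha)|$. By (7), the sum $\mathbf Y_E=\sum_{\boldsymbol\alpha\in\Lambda\cap E}\mathbf Y_{\boldsymbol\alpha}$ has norm at most $\delta$ when $\dim E<r$.

Let $\mathcal F_E$ be generated by the variables $\boldsymbol\beta\cdot\boldsymbol\xi$ with $\boldsymbol\beta\in E\cap\mathbb Z^k$. If $\boldsymbol\alpha\notin E$, orthogonality of characters shows that $\boldsymbol\alpha\cdot\boldsymbol\xi$ is uniform and independent of $\mathcal F_E$. Thus
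$$\mathbb E[\mathbf Y_{\boldsymbol\alpha}^{\mathrm H}\mathbf Y_{\boldsymbol\alpha}\mid\mathcal F_E]=|\hat\phi(\boldsymbol\alpha)|^2\sum_\theta\mathbf R_\theta^2\preceq\tau\mathbf I.\tag{8}$$

Suppose that $\|\mathbf Y\|>2\delta$. Take a real unit eigenvector $\mathbf v$ whose eigenvalue $\sigma$ has $|\sigma|>2\delta$. For $\dim E<r$, we have $\mathbf v^{\mathrm T}(\sigma\mathbf I-\mathbf Y_E)=\mathbf v^{\mathrm T}(\mathbf Y-\mathbf Y_E)$. The Neumann series gives
$$\mathbf v^{\mathrm T}=\sum_{\boldsymbol\alpha\in\Lambda\setminus E}\ \sum_{j\ge0}\sigma^{-j-1}\mathbf v^{\mathrm T}\mathbf Y_{\boldsymbol\alpha}\mathbf Y_E^j.$$
Apply this identity $r$ times to the leading factor $\mathbf v^{\mathrm T}$, first with $E_0=\{0\}$ and then with $E_i=\operatorname{span}(\boldsymbol\alpha_1,\dots,\boldsymbol\alpha_i)$. Taking norms shows that $Z\ge1$, where
$$Z=\sum_{\boldsymbol\alpha_1,\dots,\boldsymbol\alpha_r}\ \sum_{j_1,\dots,j_r\ge0}(2\delta)^{-r-\sum_ij_i}\big\|\mathbf Y_{\boldsymbol\alpha_r}\mathbf Y_{E_{r-1}}^{j_r}\cdots\mathbf Y_{\boldsymbol\alpha_1}\mathbf Y_{E_0}^{j_1}\big\|_F.$$
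The outer sum runs over linearly independent tuples in $\Lambda$. Note that $Z$ involves neither $\mathbf v$ nor $\sigma$.

In each product, everything to the right of $\mathbf Y_{\boldsymbol\alpha_i}$ is $\mathcal F_{E_{i-1}}$-measurable. Applying (8) and $\|\mathbf Y_{E_{i-1}}\|\le\delta$ alternately from the left bounds the mean square of its Frobenius norm by $d\tau^r\delta^{2\sum_ij_i}$. Minkowski's inequality now gives
$$(\mathbb EZ^2)^{1/2}\le D^r(2\delta)^{-r}2^r\sqrt{d\tau^r}=\sqrt{Bd\tau^r}.$$
Markov's inequality proves property 3. ∎

## Appendix D: Proof of Lemma 4

The idea is that a small block can concentrate on the bearings of one station, but the parts concentrated at different stations are almost orthogonal.

*Normalization.* We may assume that some $\mathbf U_q$ is nonzero. Restrict all matrices to the sum of the ranges of the $\mathbf U_q$, which does not increase $d$. Choose a matrix of largest determinant in the convex hull of the $\mathbf U_q$. Map it to $\mathbf I$ by a congruence, and apply the inverse congruence to the $\mathbf V_\Theta$. Then
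$$\operatorname{tr}\mathbf U_q\le d,\qquad\operatorname{tr}\mathbf V_\Theta\le1.\tag{9}$$
The first bound follows by differentiating $\log\det(\mathbf I+s(\mathbf U_q-\mathbf I))$ at $s=0$. The second holds because $\mathbf I$ is in the convex hull and $T\le1$.

Fix $\mu>0$, and put
$$\boldsymbol\Sigma=\mu\mathbf I+\sum_q\mathbf U_q,\qquad\tilde{\mathbf U}_q=\boldsymbol\Sigma^{-1/2}\mathbf U_q\boldsymbol\Sigma^{-1/2},\qquad\tau=\frac d{\delta\sqrt\mu}.$$
Then $\sum_q\tilde{\mathbf U}_q\preceq\mathbf I$ and $\operatorname{tr}\tilde{\mathbf U}_q\le d/\mu$. Consequently
$$\sum_q(\operatorname{tr}\tilde{\mathbf U}_q)^2\le d^2/\mu=\delta^2\tau^2.\tag{10}$$

Let $\mathbf G_{l\theta}$ be the sum of the $\tilde{\mathbf U}_q$ over locations with bearing $\theta$ at station $l$. Split it spectrally as $\mathbf G_{l\theta}=\mathbf H_{l\theta}+\mathbf R_{l\theta}$, where $\mathbf H_{l\theta}$ keeps the eigenvalues above $\tau$.

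*Large eigenvalues.* Let $\mathbf J$ be the $Qd\times d$ matrix with blocks $\tilde{\mathbf U}_q^{1/2}$, so that $\mathbf J^{\mathrm T}\mathbf J=\sum_q\tilde{\mathbf U}_q$. Obtain $\mathbf J_{l\theta}$ by setting to zero the blocks with $\theta_l(\boldsymbol\pi_q)\ne\theta$. With $+$ denoting the pseudoinverse, define
$$\boldsymbol\Pi_l=\sum_\theta\mathbf J_{l\theta}\mathbf H_{l\theta}^+\mathbf J_{l\theta}^{\mathrm T}.$$
We have $\mathbf J_{l\theta}^{\mathrm T}\mathbf J_{l\theta}=\mathbf J^{\mathrm T}\mathbf J_{l\theta}=\mathbf G_{l\theta}$, and different bearings of one station use disjoint blocks. Hence $\boldsymbol\Pi_l$ is an orthogonal projection with $\mathbf J^{\mathrm T}\boldsymbol\Pi_l\mathbf J=\sum_\theta\mathbf H_{l\theta}$. Its $q$-th diagonal block is at most $\tilde{\mathbf U}_q/\tau$.

By the first condition of Definition 2, an off-diagonal block $(q,q')$ is nonzero in at most one of the three projections. For $l\ne l'$, only diagonal blocks contribute to $\operatorname{tr}(\boldsymbol\Pi_l\boldsymbol\Pi_{l'})$. By (10),
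$$\|\boldsymbol\Pi_l\boldsymbol\Pi_{l'}\|^2\le\operatorname{tr}(\boldsymbol\Pi_l\boldsymbol\Pi_{l'})\le\tau^{-2}\sum_q(\operatorname{tr}\tilde{\mathbf U}_q)^2\le\delta^2.$$
The sum $\sum_l\boldsymbol\Pi_l$ has the same norm as the $3\times3$ block Gram matrix $(\boldsymbol\Pi_l\boldsymbol\Pi_{l'})$. This norm is at most $1+2\delta$. Since $\psi_l\ge-1$,
$$\mathbf J^{\mathrm T}\mathbf J+\sum_{l,\theta}\psi_l(\theta)\mathbf H_{l\theta}\succeq\mathbf J^{\mathrm T}\Big(\mathbf I-\sum_l\boldsymbol\Pi_l\Big)\mathbf J\succeq-2\delta\mathbf I.\tag{11}$$

*Small eigenvalues.* For each $l$, the matrices $\mathbf R_{l\theta}$ satisfy the hypotheses of property 3 in Lemma 3. Except with probability $3Bd\tau^r$, we therefore have $\sum_{l,\theta}\psi_l(\theta)\mathbf R_{l\theta}\succeq-6\delta\mathbf I$. Adding (11) gives $\sum_qW(q)\tilde{\mathbf U}_q\succeq-8\delta\mathbf I$, which is equivalent to
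$$\sum_q(W(q)+8\delta)\mathbf U_q\succeq-8\delta\mu\mathbf I.\tag{12}$$

The left side of (12) does not depend on $\mu$. Let $\mu^*$ be the least $\mu\ge0$ for which (12) holds. We have shown that
$$\operatorname{Prob}(\mu^*>\mu)\le(\mu_0/\mu)^{r/2},\qquad\mu_0=(3Bd)^{2/r}d^2/\delta^2.$$
Since $r\ge4$, integration gives $\mathbb E\mu^*\le2\mu_0$. Finally, take the trace of (12) against $\mathbf V_\Theta$ at $\mu=\mu^*$. By (9),
$$\langle W+8\delta,T\rangle\ge-16\delta\mu_0\ge-48B\delta^{-1}d^{2+2/r}.\qquad∎$$

## Appendix E: Proof of Lemma 5

Apply Lemma 3 with $\delta=\gamma/(40\kappa)$, and choose $C_r$ so that $c\le\delta^2/(5B)$. Write $h_l$ and $\psi_l$ for their values at $\theta_l(\boldsymbol\pi_q)$.

Property 1 gives $\langle W,1\rangle=Q$. Since $h_l^\Theta(\theta)\ge1-2\kappa\,\mathbb 1(\theta\notin\Theta_l)$ and $1+\psi_l\ge0$, property 2 gives
$$\langle1+\psi_l,h_l\rangle\ge(1-2\kappa\delta)Q.$$

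Now let $l'\ne l$. On the $n_\theta$ locations with bearing $\theta$ at station $l$, the function $h_l$ is constant and the bearings at station $l'$ are distinct. By property 1, the sum of $\psi_{l'}$ over these locations has mean magnitude at most $\sqrt{Bn_\theta}$. Hence
$$|\langle\psi_{l'},h_l\rangle|\le\kappa\sum_\theta\sqrt{Bn_\theta}\le\kappa\sqrt{BMQ}\le\kappa\delta Q.$$
It follows that $\langle W,h_l\rangle\ge(1-4\kappa\delta)Q$. Since $0\le F\le2\kappa$,
$$\langle W+8\delta,F\rangle\le(-\gamma+4\kappa\delta+16\kappa\delta)Q=-\gamma Q/2.$$

Each term of the factorization (4) lies in $[0,2\kappa]$. Applying Lemma 4 to each term divided by $2\kappa$ gives
$$\gamma Q/2\le96\kappa B\delta^{-1}\sum_id_i^{2+2/r}.$$
Therefore $\sum_id_i^{2+2/r}\ge\delta^2Q/(5B)\ge cQ$. ∎
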